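# Sharp growth of log-Sobolev constants under two-scale criteria, with applications to Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov kernel on $\mathbb R^d$ whose components have log-Sobolev constant at most $\beta$. Suppose it meets two of the two-scale criteria of Srinivasan (2025): the exchange criterion with constant $\bar L<1$, and the moment generating function criterion with constant $M$. When $\kappa=\beta M^2>1$, the known recursion for the log-Sobolev constants of the iterates diverges exponentially. We show that, from a deterministic start, these constants are at most
$$C(\kappa)\,\beta\,(1-\bar L^2)^{-\theta(\kappa)},\qquad \theta(\kappa)=\big(\sqrt\kappa+\sqrt{\kappa-1}\big)^2,$$
uniformly in time and dimension. The exponent is optimal for every $\kappa>1$. For the stationary distribution of a reversible kernel, it drops to $1$. The upper bounds extend to Gaussian kernels with state-dependent covariance.

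## 1 Introduction

A Markov chain Monte Carlo (MCMC) method outputs a sample from $\rho_n=\rho_0P^n$, where $P=\{P_y\}_{y\in\mathbb R^d}$ is a Markov kernel. The fluctuations of the resulting estimates are controlled by the Poincaré and log-Sobolev constants $C_{\sf P}(\rho_n)$ and $C_{\sf LS}(\rho_n)$. Since $\rho_{n+1}$ is a mixture of the $P_y$ with mixing distribution $\rho_n$, one can try to follow these constants step by step.

Srinivasan [Sri25] does so with criteria on the score $\nabla_y\log p_y$, extending work such as [BB06, OR07]. Suppose that $C_{\sf LS}(P_y)\le\beta$ for every $y$. The exchange criterion ${\sf Exc}(\bar L)$ and the moment generating function criterion ${\sf MGF}(M)$, recalled in Section 3, give respectively
$$C_{\sf P}(\rho_{n+1})\le\beta+\bar L^2\,C_{\sf P}(\rho_n),\qquad C_{\sf LS}(\rho_{n+1})\le\beta+\kappa\,C_{\sf LS}(\rho_n),\qquad\kappa:=\beta M^2.\tag{1}$$

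One can always take $\bar L^2\le\kappa$, and the two constants agree for the unadjusted Langevin algorithm. They separate when the noise level depends on the state, because $\beta$ is set by the widest component and $M$ by the narrowest. A contractive chain can therefore have $\kappa>1$. The first recursion then stabilises at $\beta\tau$, where
$$\tau:=(1-\bar L^2)^{-1}$$
is the relaxation time, while the second grows like $\kappa^n$.

### 1.1 Our contributions to the evolution of log-Sobolev constants

We ask two questions about the regime $\bar L<1<\kappa$.

- **Q1** Is $C_{\sf LS}(\rho_n)$ bounded independently of $n$ and $d$?
- **Q2** If so, how does the best bound scale with $\tau$?

Theorem 3.1 answers **Q1** affirmatively, with a bound of order $\beta\tau^{\theta(\kappa)}$. Theorem 3.2 answers **Q2** by showing that no smaller exponent is possible. For example, at $\kappa=2$ and $\beta=1$ the stationary Poincaré constant is at most $\tau$, while the worst log-Sobolev constant is $\tau^{3+2\sqrt2+o(1)}$. Theorem 3.3 shows that this gap requires non-reversibility.

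The lower bound also corrects a statement in the September 2025 version of [Sri25]. For $\Phi(t)=t\log t$, its Theorem 3.2(1) asserts that the first recursion in (1) also holds for $C_{\sf LS}$, which would give exponent $1$. The proof uses
$$\mathbb E[g^2]\le\mathbb E[\Phi''(\psi)g^2]/\Phi''(\mathbb E\psi),$$
whereas Cauchy–Schwarz gives this only with $(\mathbb Eg)^2$ on the left. Both recursions in (1) are unaffected.

### 1.2 Relation to earlier work

Under contraction in $\mathsf W_2$, bounds linear in $\tau$ are known for Talagrand's inequality [DGW04, BB06] and for the Poincaré inequality [LMM23, Thm. 2.6]. The corresponding argument for entropy needs the stronger estimate $\|\nabla Pf\|\le\bar LP\|\nabla f\|$, which is dual to contraction in $\mathsf W_\infty$ [Kuw10]. A related distinction arises on finite spaces [CMS25].

Log-Sobolev inequalities for steady states, or uniformly in time, are proved for diffusions with additive noise in [MW23, MRW24, Lu27]. In particular, [Lu27] combines a mixture argument in the spirit of [CCN21] with a finite-time log-Sobolev inequality over a long block. In our setting, the block estimate supplied by (1) is already exponential in the block length.

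Our proofs borrow several ideas.

- The passage from Harnack inequalities to hypercontractivity is due to Wang [Wan97], who treats multiplicative noise in [Wan11].
- Spreading a displacement over many steps is the principle behind shifted composition [AC23].
- We use the Hamilton–Jacobi form of the log-Sobolev inequality [BGL01].
- The lower bound uses a small-noise limit, as in [CS24].
- The equation defining $\theta(\kappa)$ also governs the sharp one-dimensional Gehring lemma [DS90].

To our knowledge, the polynomial bound, its exponent and the matching construction are new.

## 2 Background

**Notation.** We write $Pf(y)=\mathbb E_{P_y}[f]$ and $\Lambda u=\log Pe^u$, so that $\Lambda^nu=\log P^ne^u$. The conjugate of $q>1$ is $q'=q/(q-1)$.

### 2.1 Functional inequalities

Let ${\sf ent}_\pi[f]=\mathbb E_\pi[f\log f]-\mathbb E_\pi[f]\log\mathbb E_\pi[f]$.

**Definition 2.1** (${\sf LSI}(c)$). A probability measure $\pi$ satisfies ${\sf LSI}(c)$ if ${\sf ent}_\pi[g^2]\le2c\,\mathbb E_\pi\|\nabla g\|^2$ for all $g\in C_c^\infty(\mathbb R^d)$. The least such $c$ is $C_{\sf LS}(\pi)$.

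We use the following standard facts [BGL14]. The inequality ${\sf LSI}(c)$ holds for $c^{-1}$-strongly log-concave measures. It passes to products, marginals and weak limits, and implies the Poincaré inequality with constant $c$. By Herbst's argument, it makes $L$-Lipschitz functions sub-Gaussian with variance proxy $cL^2$.

For bounded $u$, define $Q_0u=u$ and
$$Q_tu(x)=\inf_{x'}\Big\{u(x')+\frac{\|x-x'\|^2}{2t}\Big\}.$$
These operators preserve order, decrease with $t$, and satisfy $Q_sQ_t=Q_{s+t}$.

**Proposition 2.1** ([BGL01, Thm. 2.1]). *If $\pi$ is absolutely continuous and satisfies ${\sf LSI}(c)$, then for bounded measurable $u$ and $t>0$,*
$$\log\mathbb E_\pi e^{(t/c)Q_tu}\le\tfrac tc\,\mathbb E_\pi u,\tag{2}$$
$$\log\mathbb E_\pi e^{(1+t/c)Q_tu}\le\big(1+\tfrac tc\big)\log\mathbb E_\pi e^u.\tag{3}$$

### 2.2 Distances and divergences

We denote the quadratic Wasserstein distance by $\mathsf W_2$. The Rényi divergence is $\mathsf D_q(\mu\|\pi)=\frac1{q-1}\log\mathbb E_\pi[(\mathrm d\mu/\mathrm d\pi)^q]$. It is nondecreasing in $q$, and $\mathsf D_1={\sf KL}$. By Hölder duality, for $q>1$,
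$$\mathsf D_q(\mu\|\pi)\le D\iff q'\log\mathbb E_\mu e^{u/q'}\le\log\mathbb E_\pi e^u+D\quad\text{for all bounded measurable }u.\tag{4}$$
We also use the entropy inequality
$$\mathbb E_\mu u\le{\sf KL}(\mu\|\pi)+\log\mathbb E_\pi e^u.\tag{5}$$

## 3 Log-Sobolev constants via two-scale criteria

### 3.1 Problem setup

Each $P_y$ has a density $p_y$ on $\mathbb R^d$. Whenever the score is used, we assume that $p_y$ is positive and $C^1$ in $y$, and that $\nabla Pf(y)=\mathbb E_{P_y}[f\,\nabla_y\log p_y]$ for bounded measurable $f$.

The initial distribution $\rho_0$ is either absolutely continuous and satisfies ${\sf LSI}(\alpha)$, or is a point mass, in which case $\alpha=0$. We put $\tau_n=\min\{n,\tau\}$, with $\tau=\infty$ if $\bar L=1$.

### 3.2 Main results

The first two criteria below come from [Sri25]. Each condition is required for all $y,y',v\in\mathbb R^d$ and $f\in C_c^\infty$.

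**Exchange criterion, ${\sf Exc}(\bar L)$:**
$$\|\mathbb E_{P_y}[f\,\nabla_y\log p_y]\|^2\le\bar L^2\,\mathbb E_{P_y}\|\nabla f\|^2.$$

**Moment generating function criterion, ${\sf MGF}(M)$:**
$$\log\mathbb E_{P_y}\exp\langle v,\nabla_y\log p_y\rangle\le M^2\|v\|^2/2.$$

**Rényi criterion of order $q\ge1$, ${\sf Ren}_q(M)$:**
$$\mathsf D_q(P_y\|P_{y'})\le qM^2\|y-y'\|^2/2.$$

#### 3.2.1 Some remarks

By [Sri25, Thm. 4.1], an instance of Kuwada's duality [Kuw10], ${\sf Exc}(\bar L)$ implies
$$\mathsf W_2(P_y,P_{y'})\le\bar L\|y-y'\|.\tag{6}$$

**Proposition 3.1.** *${\sf MGF}(M)$ implies ${\sf Ren}_q(M)$ for every $q\ge1$.*

The proof is Wang's interpolation argument and is given in Appendix A. Consequently, for components satisfying ${\sf LSI}(\beta)$, the following assumption covers ${\sf Exc}(\bar L)$ together with ${\sf MGF}(M)$: take $q=2$ and $M_q=M$.

**Assumption 3.1.** Every $P_y$ satisfies ${\sf LSI}(\beta)$, and (6) holds with $0<\bar L\le1$. The kernel satisfies ${\sf Ren}_1(M)$ with $\kappa=\beta M^2>1$, and ${\sf Ren}_q(M_q)$ for some $q>1$ and $M_q\ge M$.

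If $\bar L<1$, the contraction mapping theorem in $\mathsf W_2$ gives a stationary distribution $\rho^\star$ with $\delta_yP^n\to\rho^\star$ for every $y$. In particular, $\rho^\star$ is unique.

#### 3.2.2 Main theorems

**Theorem 3.1.** *Under Assumption 3.1, let $\theta=\theta(\kappa)=(\sqrt\kappa+\sqrt{\kappa-1})^2$. There is a constant $C$, depending only on $\kappa$, $q$ and $\beta M_q^2$, such that*
$$C_{\sf LS}(\rho_n)\le C\,\tau_n^{\theta-1}\big(\beta\tau_n+\alpha\bar L^{2n-2}\big)\qquad\text{for all }n\ge1.$$
*If $\bar L<1$, then $C_{\sf LS}(\rho^\star)\le C\beta\tau^\theta$.*

**Theorem 3.2.** *Let $\kappa>1$ and $1<\theta_0<\theta(\kappa)$. There is $c>0$ with the following property. For every $\bar L\in(0,1)$, there is a kernel on some $\mathbb R^d$, with $d\le\tau$, whose components satisfy ${\sf LSI}(1)$, which satisfies ${\sf Exc}(\bar L)$ and ${\sf MGF}(\sqrt\kappa)$, and for which*
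$$C_{\sf LS}(\rho^\star)\ge c\,\tau^{\theta_0}.$$
*Moreover, $\rho_n=\rho^\star$ for every $\rho_0$ and every $n\ge d$.*

**Theorem 3.3.** *Under Assumption 3.1, suppose that $\bar L<1$ and that $P$ is reversible with respect to $\rho^\star$. Then*
$$C_{\sf LS}(\rho^\star)\le6\max\{2q\beta M_q^2,\,q'\}^2\,\beta\tau.$$
*Under ${\sf MGF}(M)$, this gives $C_{\sf LS}(\rho^\star)\le96\kappa^2\beta\tau$.*

The order $\beta\tau$ in Theorem 3.3 is attained by $P_y=\mathcal N(\bar Ly,\beta)$.

The exponent has the following informal explanation. With $\beta=1$, moving a distance $z$ in one step costs between $z^2/2$ and $\kappa z^2/2$ in entropy. A cheapest path to a rare event must beat motion at constant speed, so its speeds obey a reverse Hölder inequality with constant $\kappa$. The extremal path slows down, with speed $j^\gamma$ when $j$ steps remain, where
$$\frac{(1+\gamma)^2}{1+2\gamma}=\kappa,\qquad\gamma=\kappa-1+\sqrt{\kappa(\kappa-1)},\qquad1+2\gamma=\theta(\kappa).\tag{7}$$
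Its total cost is of order $n^{1+2\gamma}$, while the Fisher information sees only its last step.

#### 3.2.3 The role of the Rényi order

In Theorem 3.1, the exponent depends only on $\beta$ and the ${\sf KL}$ bound, and the order $q>1$ enters through the prefactor. One such order suffices for a single mixture, but it cannot be dropped.

**Lemma 3.1.** *If every $P_y$ satisfies ${\sf LSI}(\beta)$ and ${\sf Ren}_q(M_q)$ holds for some $q>1$, then $C_{\sf LS}(\rho_0P)\le q'\beta(1+\alpha M_q^2)$.*

Under ${\sf MGF}(M)$, letting $q\to\infty$ recovers the second recursion in (1).

**Lemma 3.2.** *Fix $\bar L\in(0,1)$ and $M>0$. Among Gaussian kernels on $\mathbb R^2$ that have ${\sf LSI}(1)$ components and satisfy ${\sf Exc}(\bar L)$ and ${\sf Ren}_1(M)$, the constant $C_{\sf LS}(\rho^\star)$ is unbounded.*

### 3.3 Examples

A Gaussian kernel with nonconstant covariance has a quadratic score, so it fails ${\sf MGF}(M)$ for every $M$. Assumption 3.1 still applies.

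**Lemma 3.3.** *Let $P_y=\mathcal N(F(y),\sigma(y)\sigma(y)^\top)$, with $\chi^{-1}\beta I\preceq\sigma\sigma^\top\preceq\beta I$. Suppose that $\sigma$ is $\ell$-Lipschitz in Frobenius norm and*
$$\|F(y)-F(y')\|^2+\|\sigma(y)-\sigma(y')\|_{\rm F}^2\le\bar L^2\|y-y'\|^2,\qquad\ell,\bar L\le1.$$
*Then the components satisfy ${\sf LSI}(\beta)$, and (6), ${\sf Ren}_1(M)$ and ${\sf Ren}_q(M_q)$ hold with*
$$\beta M^2=\chi\bar L^2+C_\chi\ell^2,\qquad q=1+\tfrac1{2\chi},\qquad\beta M_q^2=2\chi+C_\chi,$$
*where $C_\chi$ depends only on $\chi$.*

Thus, for slowly varying noise and $\bar L$ near $1$, the constant $\kappa$ is essentially the ellipticity ratio $\chi$. Section 5.1.2 shows that the exponent in Theorem 3.1 is also optimal among Gaussian kernels, even with $F$ affine and $\sigma$ diagonal.

## 4 Applications to MCMC

### 4.1 Euler schemes with multiplicative noise

Consider the iteration
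$$X^{(k+1)}=X^{(k)}+\eta\,b(X^{(k)})+\sqrt\eta\,\varsigma(X^{(k)})\,\xi_k,\qquad\xi_k\sim\mathcal N(0,I).$$
Assume that $b$ and $\varsigma$ are $L$-Lipschitz (the latter in Frobenius norm), that $\chi^{-1}I\preceq\varsigma\varsigma^\top\preceq I$, and that for some $c>0$,
$$2\langle b(y)-b(y'),y-y'\rangle+\|\varsigma(y)-\varsigma(y')\|_{\rm F}^2\le-2c\|y-y'\|^2.$$

Fix $\kappa>\chi$. For $\eta$ small in terms of $c,L,\chi,\kappa$, Lemma 3.3 applies with $\beta=\eta$, $\ell^2=\eta L^2$ and $\bar L^2=1-c\eta$, and gives $\beta M^2\le\kappa$. From a deterministic start, Theorem 3.1 then yields
$$\sup_nC_{\sf LS}(\rho_n)\le C(\kappa,\chi)\,\eta\,(c\eta)^{-\theta(\kappa)}$$
in every dimension. No second derivatives of the coefficients are needed. We do not claim that the dependence on $\eta$ is optimal for fixed $L$.

### 4.2 Concentration of estimates

Let $\widehat F$ be the average of $f$ over the $n$th iterates of $N$ independent chains. For Lipschitz $f$, sub-Gaussian concentration needs only Talagrand's inequality, whose constant does obey the first recursion in (1), by the coupling argument of [DGW04, BB06]. The exponent $\theta$ therefore does not affect these estimates.

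For non-Lipschitz $f$, one can use the inequality of Aida and Stroock [AS94]: under ${\sf LSI}(c)$, one has $\|g-\mathbb Eg\|_{L^k}^2\le c(k-1)\|\nabla g\|_{L^k}^2$ for $k\ge2$. Applying it to $\widehat F$ under $\rho_n^{\otimes N}$ gives
$$\|\widehat F-\mathbb E\widehat F\|_{L^k}\le\sqrt{\frac{(k-1)\,C_{\sf LS}(\rho_n)}N}\;\|\nabla f\|_{L^k(\rho_n)}.$$
For $\bar L<1$, Theorem 3.1 bounds the prefactor uniformly in the burn-in period and the dimension.

## 5 Proofs

### 5.1 Proofs of the results in Section 3

Rescaling space by $\beta^{-1/2}$, we assume $\beta=1$ in the upper bounds. Set $t_1=1/(qM_q^2)$, so that $t_1\le1/\kappa<1$ under Assumption 3.1. We first state four propositions, which are proved in Section 5.2.

**Proposition 5.1.** *Under Assumption 3.1, the following hold for bounded measurable $u$.*

*(a) If $0<r\le1/q'$, then $\Lambda(ru)\le rQ_{t_1}\Lambda u$. This uses only ${\sf Ren}_q(M_q)$.*

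*(b) If $0<r\le t$, then*
$$\Lambda(rQ_tu)\le rQ_{(t-r)/\bar L^2}Pu\le rQ_{1/\kappa+(t-r)/\bar L^2}\Lambda u.$$

Call a schedule $(r_2,\dots,r_m)$ *admissible* if, for $2\le j\le m$,
$$0<r_j\le t_{j-1},\qquad\text{where}\quad t_j:=\frac1\kappa+\frac{t_{j-1}-r_j}{\bar L^2}.$$
The empty schedule, with $m=1$, is admissible.

Fix $n$ and a smooth $f>0$ that is constant outside a compact set and has $\mathbb E_{\rho_n}f=1$. For $0\le j\le n$, define
$$u_j=\log P^jf,\qquad\nu_j=e^{u_j}\rho_{n-j},\qquad\mathcal E_j=\mathbb E_{\nu_j}u_j={\sf ent}_{\rho_{n-j}}[P^jf].$$
Each $\nu_j$ is a probability measure. The entropy carried by the $j$th step from the end is
$$h_j:=\mathcal E_{j-1}-\mathcal E_j=\mathbb E_{y\sim\rho_{n-j}}\,{\sf ent}_{P_y}[P^{j-1}f]\ge0.$$
Put
$$H_m=h_1+\dots+h_m,\qquad\Delta_m(t)=\mathcal E_0-\mathbb E_{\nu_m}Q_tu_m.$$
The log-Sobolev inequality of the components gives $h_1\le2\,\mathbb E_{\rho_n}\|\nabla\sqrt f\|^2$. Taking $f\propto g^2+\epsilon$ and letting $\epsilon\to0$, we see that
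$$\mathcal E_0\le Kh_1\ \text{ for all such }f\quad\Longrightarrow\quad C_{\sf LS}(\rho_n)\le K.\tag{8}$$

**Proposition 5.2.** *Under Assumption 3.1, every admissible schedule with $m\le n$ satisfies*
$$H_m\le\Delta_m(t_m)\le q'h_1+\sum_{j=2}^m\frac{h_j}{r_j}.\tag{9}$$
*Furthermore, for $t>0$ and $m<n$,*
$$H_{m+1}\le(1+1/t)\,\Delta_m(t),\tag{10}$$
$$\mathcal E_0\le\Delta_n(t)+\frac\alpha{\alpha+t}\,\mathcal E_n.\tag{11}$$

The remaining two propositions serve the lower bounds. The first shows that a decelerating path can be made optimal by lowering the cost in a channel around it.

**Proposition 5.3.** *Let $\gamma>0$, $\kappa_1>\kappa_0:=(1+\gamma)^2/(1+2\gamma)$ and $B\ge1$. Define*
$$z_j=\int_{j-1}^js^\gamma\,\mathrm ds,\qquad A_j(e)=1+(\kappa_1-1)\min\Big\{1,\frac{|e|}{Bz_j}\Big\}.$$
*There is $m=m(\gamma,\kappa_1,B)\ge2$ such that, for every $n\ge1$ and all reals $e_m,\dots,e_{m+n}$ with $|e_m|\le Bz_m$ and $e_{m+n}=0$,*
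$$\sum_{j=m+1}^{m+n}A_j(e_j)(z_j+e_{j-1}-e_j)^2\ge\sum_{j=m+1}^{m+n}z_j^2+2z_{m+1}e_m.$$

**Proposition 5.4.** *Let $S:\mathbb R^n\to[0,\infty)$ be continuous, with $\int e^{-S}<\infty$. For small $\epsilon>0$, let $\mathsf p_\epsilon$ be probability densities satisfying*
$$|\log\mathsf p_\epsilon+S/\epsilon|\le S+C\log(1/\epsilon),\tag{12}$$
*and let $\mu_\epsilon$ be their first marginals. Suppose that, for some $x^*\in\mathbb R^n$ and $v,w>0$,*
$$S(x)\ge S(x^*)+v(x_1-x_1^*)\qquad\text{whenever }|x_1-x_1^*|\le w.$$
*Then $\liminf_{\epsilon\to0}C_{\sf LS}(\mu_\epsilon)/\epsilon\ge2S(x^*)/v^2$.*

#### 5.1.1 Proof of Theorem 3.1

Constants in this proof depend only on $\kappa,q,M_q$.

**A bounded number of steps.** Set $r=\min\{t_1/2,1/q'\}$ and take $r_j=r$ for all $j$. Then $t_1-r\ge r$ and $t_j-r\ge r+(t_{j-1}-r)/\bar L^2$. The schedule is therefore admissible, and with (9) we get
$$t_m\ge r\sum_{i=0}^{m-1}\bar L^{-2i}\ge rm,\qquad\Delta_m(t_m)\le H_m/r.\tag{13}$$
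By (10), $H_{m+1}\le(1+1/r)H_m/r$. Hence
$$H_m\le(2/r^2)^{m-1}h_1.\tag{14}$$

**Polynomial growth.** We improve (14) to
$$H_m\le Cm^\theta h_1\qquad(1\le m\le n).\tag{15}$$
Let $\gamma>0$ be given by (7). For $m\ge3$, choose
$$r_j=\frac{(m-2)\,j^\gamma}{\kappa\sum_{i=2}^mi^\gamma}\qquad(2\le j\le m).$$
Since $r_2=O(m^{-\gamma})$, there is a constant $m_0\ge3$ such that $r_2\le t_1$ for $m\ge m_0$.

The sequence $D_j=\sum_{i=2}^jr_i-(j-2)/\kappa$ is convex in $j$, with $D_2=r_2$ and $D_m=0$. Thus $D_j\le t_1$ when $m\ge m_0$. As $\bar L\le1$, induction on $j$ gives $t_{j-1}-r_j\ge t_1-D_j\ge0$, so the schedule is admissible.

Using $\sum_{i\le m}i^\gamma\le(m+1)^{1+\gamma}/(1+\gamma)$, we obtain
$$\frac1{r_j}\le b_m\Big(\frac mj\Big)^\gamma,\qquad b_m=b+\frac{C_1}m,\qquad b=\frac\kappa{1+\gamma}=\frac{1+\gamma}{1+2\gamma}<1,$$
for a constant $C_1>0$. Increase $m_0$ so that $b_m\le(1+b)/2$ for $m\ge m_0$. Summation by parts gives
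$$\sum_{j=1}^mj^{-\gamma}h_j\le m^{-\gamma}H_m+\gamma\sum_{j<m}j^{-\gamma-1}H_j.$$
Define $U_m=q'h_1/b+\gamma\sum_{j<m}j^{-\gamma-1}H_j$. Then (9) implies
$$(1-b_m)H_m\le b_mm^\gamma U_m\qquad(m_0\le m\le n).\tag{16}$$
Since $\gamma b/(1-b)=1+\gamma$, it follows that
$$U_{m+1}=U_m+\gamma m^{-\gamma-1}H_m\le\Big(1+\frac{1+\gamma}m+\frac C{m^2}\Big)U_m.$$
By (14), $U_{m_0}\le Ch_1$. Iterating gives $U_m\le Cm^{1+\gamma}h_1$, and (16) gives $H_m\le Cm^{1+2\gamma}h_1$. Together with (14) for $m<m_0$, this proves (15).

**Beyond the relaxation time.** Let $m=\min\{n,\lceil4\tau/r\rceil\}$, so that $\tau_n\le m\le5\tau_n/r$. Take $r_j=r$ for $j\le m$ and $r_j=2$ for $m<j\le n$.

If $m<n$, then $t_m\ge4\tau$ by (13). Since $\tau-1=\bar L^2\tau$,
$$t_j-2\tau\ge(t_{j-1}-2\tau)/\bar L^2\qquad(j>m).$$
The schedule is thus admissible and $t_n\ge\frac12t_m\bar L^{-2(n-m)}$. Both conclusions also hold if $m=n$. Using (13) and $\sum_{i=0}^{m-1}\bar L^{2i}\ge\frac12\min\{m,\tau\}$, we find
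$$t_n\ge\tfrac r4\,\tau_n\,\bar L^{-2(n-1)}.$$
Both inequalities in (9) now give
$$\Delta_n(t_n)\le\frac{H_m}r+\frac{H_n}2\le\frac{H_m}r+\frac{\Delta_n(t_n)}2.$$
Hence $\Delta_n(t_n)\le C\tau_n^\theta h_1$ by (15). From (11) and $\mathcal E_n\le\mathcal E_0$,
$$\mathcal E_0\le\Big(1+\frac\alpha{t_n}\Big)\Delta_n(t_n)\le C\tau_n^{\theta-1}\big(\tau_n+\alpha\bar L^{2n-2}\big)h_1.$$
We conclude by (8). The statement about $\rho^\star$ follows by starting from a point mass and taking the weak limit. ∎

#### 5.1.2 Proof of Theorem 3.2

Put $\gamma=(\theta_0-1)/2$, so that $\kappa_0=(1+\gamma)^2/(1+2\gamma)<\kappa$. Choose $\kappa_1\in(\kappa_0,\kappa)$, then $B\ge1$ and $\delta\in(0,1]$, such that
$$e^\delta M_0\le\sqrt\kappa,\qquad\text{where }M_0:=\sqrt{\kappa_1}+\kappa_1/B.$$
Let $m$ be given by Proposition 5.3. We build a time-inhomogeneous chain on $\mathbb R$ with $n$ steps and then make it homogeneous.

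**The one-dimensional kernels.** Set $x_m^*=0$ and $x_j^*=x_{j-1}^*-z_j$ for $m<j\le m+n$. Let $\phi_j$ be the Huber function defined by $\phi_j(0)=0$ and $\phi_j'(\zeta)=\max\{-z_j,\min\{\zeta,z_j\}\}$. Define
$$a_j(y)=\kappa_1-A_j(y-x_j^*),\qquad G_j(y,\zeta)=\tfrac{\kappa_1}2\zeta^2-a_j(y)\phi_j(\zeta).$$
By mollification, choose smooth functions $a_j^\epsilon$ with
$$0\le a_j^\epsilon\le\kappa_1-1,\qquad|a_j^\epsilon-a_j|\le\epsilon,\qquad|(a_j^\epsilon)'|\le\frac{\kappa_1}{Bz_j}\le\kappa_1.$$
Define $G_j^\epsilon$ using $a_j^\epsilon$, and let $K_j(y,\mathrm dx)\propto\exp(-G_j^\epsilon(y,x-y)/\epsilon)\,\mathrm dx$.

**Checking the criteria.** As a function of $\zeta=x-y$, the potential $G_j^\epsilon$ is even, $1$-strongly convex and $\kappa_1$-smooth. So $K_j(y,\cdot)$ satisfies ${\sf LSI}(\epsilon)$, and $\mathbb E\zeta^2\le\epsilon$. Its Gaussian tails justify differentiation under the integral. The score is $s_1+s_2$, where
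$$s_1=\epsilon^{-1}\partial_\zeta G_j^\epsilon,\qquad s_2=\epsilon^{-1}(a_j^\epsilon)'(y)\,\big(\phi_j(\zeta)-\mathbb E\phi_j(\zeta)\big).$$

Integration by parts gives $\mathbb E[fs_1]=\mathbb E[f']$. The Poincaré inequality gives ${\sf var}(f)\le\epsilon\,\mathbb E[f'^2]$ and ${\sf var}(s_2)\le\kappa_1^2\,\mathbb E\zeta^2/\epsilon\le\kappa_1^2$. By Cauchy–Schwarz, $K_j$ satisfies ${\sf Exc}(1+\kappa_1\sqrt\epsilon)$.

Smoothness gives
$$G_j^\epsilon(y,\zeta-v)\le G_j^\epsilon(y,\zeta)-v\,\partial_\zeta G_j^\epsilon(y,\zeta)+\kappa_1v^2/2.$$
Exponentiating and integrating in $\zeta$ shows that $\mathbb Ee^{vs_1}\le e^{\kappa_1v^2/(2\epsilon)}$. The function $s_2$ is centred and $\kappa_1/(B\epsilon)$-Lipschitz, so it has variance proxy $\kappa_1^2/(B^2\epsilon)$. By Hölder's inequality, the square roots of variance proxies are subadditive. Thus $K_j$ satisfies ${\sf MGF}(M_0/\sqrt\epsilon)$.

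**The law of the endpoint.** Start at $X_{m+n}=x_{m+n}^*$ and draw $X_{j-1}\sim K_j(X_j,\cdot)$ for $j=m+n,\dots,m+1$. The normalising constants lie between $\sqrt{2\pi\epsilon/\kappa_1}$ and $\sqrt{2\pi\epsilon}$. Also $|G_j^\epsilon-G_j|\le\epsilon\zeta^2/2\le\epsilon G_j$. The density of $(X_m,\dots,X_{m+n-1})$ therefore satisfies (12) with
$$S(x)=\sum_{j=m+1}^{m+n}G_j(x_j,x_{j-1}-x_j).$$
Write $e_j=x_j-x_j^*$. Since $\phi_j(\zeta)\le\zeta^2/2$, with equality at $\zeta=z_j$,
$$2S(x)\ge\sum_jA_j(e_j)(z_j+e_{j-1}-e_j)^2,\qquad2S(x^*)=\sum_jz_j^2.$$
In particular, $e^{-S}$ is integrable. Proposition 5.3 verifies the remaining hypothesis of Proposition 5.4, with $v=z_{m+1}$. As $z_{m+i}\ge i^\gamma$,
$$\liminf_{\epsilon\to0}\frac{C_{\sf LS}({\rm law}(X_m))}\epsilon\ge\frac{\sum_jz_j^2}{z_{m+1}^2}\ge\frac{n^{\theta_0}}{\theta_0z_{m+1}^2}.\tag{17}$$
Here $m$ does not depend on $n$.

**A homogeneous contraction.** Put $\lambda=\bar L^2$ and $n=\lfloor\delta/\log(1/\lambda)\rfloor$. If $n=0$, then $\tau\le(1-e^{-\delta})^{-1}$ and the constant kernel $\mathcal N(0,1)$ suffices. Otherwise $\lambda^{-n}\le e^\delta$ and $\delta\tau/(2e)\le n\le\tau$.

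Let $Y_k=\lambda^k\epsilon^{-1/2}X_{m+n-k}$ for $0\le k\le n$, and let $\widetilde K_k$ be the kernel from $Y_{k-1}$ to $Y_k$. By scaling, its log-Sobolev, exchange and moment generating function constants are at most
$$\lambda^{2k}\le1,\qquad\lambda(1+\kappa_1\sqrt\epsilon)\le\bar L,\qquad\lambda^{1-k}M_0\le\sqrt\kappa,$$
respectively, once $\epsilon$ is small. Recall that $Y_0$ is deterministic. On $\mathbb R^n$, define
$$P_y=\widetilde K_1(Y_0,\cdot)\otimes\widetilde K_2(y_1,\cdot)\otimes\dots\otimes\widetilde K_n(y_{n-1},\cdot).$$

These components satisfy ${\sf LSI}(1)$ by tensorisation. The coordinates of the score are independent, so ${\sf MGF}(\sqrt\kappa)$ holds. Conditioning on all output coordinates but one gives $|\partial_kPf|^2\le\bar L^2P|\partial_{k+1}f|^2$ for $k<n$, while $\partial_nPf=0$. Summing over $k$ gives ${\sf Exc}(\bar L)$.

After $n$ or more steps from any starting point, the law of the chain is $\bigotimes_{k=1}^n{\rm law}(Y_k)$. This is $\rho^\star$, and
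$$C_{\sf LS}(\rho^\star)\ge C_{\sf LS}({\rm law}(Y_n))\ge e^{-2\delta}\,C_{\sf LS}({\rm law}(X_m))/\epsilon.$$
By (17), this is at least $c\tau^{\theta_0}$ for small $\epsilon$. ∎

*Gaussian version.* Replacing $\phi_j$ by $\zeta^2/2$ leaves the proof of (17) unchanged. The kernel $P$ is then Gaussian, with affine $\lambda$-Lipschitz mean and diagonal covariance with entries in $[e^{-2\delta}/\kappa_1,1]$. For fixed $n$, its matrix $\sigma$ is $O(\sqrt\epsilon)$-Lipschitz. Since $e^{2\delta}\kappa_1<\kappa$, Lemma 3.3 verifies Assumption 3.1 for small $\epsilon$, with $M^2=\kappa$ and with $q,M_q$ independent of $\bar L$.

#### 5.1.3 Proof of Theorem 3.3

We first prove hypercontractivity of a power of $P$, and then use reversibility to pass to a single step. All norms are taken with respect to $\rho^\star$.

Use the constant schedule $r=\min\{t_1/2,1/q'\}<1/2$, and let $n=\lceil2\tau/r\rceil$. By (13), $t_n\ge2\tau$. Applying Proposition 5.1(a) once and then (b) repeatedly gives
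$$\Lambda^n(ru)\le rQ_{2\tau}\Lambda^nu.$$

The first inequality in (b), with parameters $2$ and $2\tau$, reads $\Lambda(2Q_{2\tau}v)\le2Q_{2\tau}Pv$. Iterating it and using stationarity, we get for bounded continuous $v$
$$\mathbb E_{\rho^\star}e^{2Q_{2\tau}v}\le\lim_{k\to\infty}\mathbb E_{\rho^\star}e^{2P^kv}=e^{2\mathbb E_{\rho^\star}v}\le(\mathbb E_{\rho^\star}e^v)^2.$$
Take $v=\Lambda^nu$, which is continuous by ${\sf Ren}_1$ and Pinsker's inequality. We obtain
$$\mathbb E_{\rho^\star}\big[(P^ne^{ru})^{2/r}\big]\le(\mathbb E_{\rho^\star}e^u)^2.$$
By approximation, $\|P^n\|_{1/r\to2/r}\le1$. Riesz–Thorin interpolation with $\|P^n\|_{1\to1}\le1$, giving the former bound weight $1/(2-2r)\in(1/2,1)$, yields
$$\|P^n\|_{2\to s}\le1,\qquad\frac1s=\frac12-\frac r4.$$

Since $P$ is self-adjoint, $P=|P|J$ for a unitary $J$ commuting with $|P|$. The analytic family $z\mapsto|P|^{nz}$ has norm at most $1$ from $L^2$ to $L^2$ on $\operatorname{Re}z=0$, and from $L^2$ to $L^s$ on $\operatorname{Re}z=1$. Stein's interpolation theorem [Ste56], used at $z=1/n$ in the manner of [DSC96], gives
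$$\|P\|_{2\to s_1}\le1,\qquad\frac1{s_1}=\frac12-\frac r{4n}.$$

If a kernel preserves $\pi$ and $\|P\|_{a\to b}\le1$ with $1\le a\le b$, then ${\sf KL}(\mu P\|\pi)\le\frac ab{\sf KL}(\mu\|\pi)$ for every $\mu$ [Sal26, Thm. 1]; see also [Wan14]. By reversibility, this becomes
$${\sf ent}_{\rho^\star}[Pf]\le\Big(1-\frac r{2n}\Big){\sf ent}_{\rho^\star}[f].$$
Equivalently, ${\sf ent}_{\rho^\star}[f]\le\frac{2n}r\,\mathbb E_{y\sim\rho^\star}{\sf ent}_{P_y}[f]$. Thus $C_{\sf LS}(\rho^\star)\le2n/r\le6\tau/r^2$. ∎

#### 5.1.4 Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** For $n=m=1$, the proofs of (9) and (11) use only ${\sf Ren}_q(M_q)$ and the hypothesis on $\rho_0$. They give
$$\mathcal E_0\le q'h_1+\frac\alpha{\alpha+t_1}(\mathcal E_0-h_1).$$
Therefore $\mathcal E_0\le\big(q'+(q'-1)\alpha/t_1\big)h_1=q'(1+\alpha M_q^2)h_1$. Apply (8). ∎

**Proof of Lemma 3.2.** Fix $R>0$ and put $A(y)=1+2(R^2-y^2)_+$. Let $A^\epsilon\ge1$ be a mollification within $\epsilon$ of $A$, and define
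$$P_y=\mathcal N(0,1)\otimes\mathcal N(0,\sigma(y_1)^2),\qquad\sigma(y_1)=A^\epsilon(\sqrt\epsilon\,y_1)^{-1/2}.$$
The function $\sigma$ takes values in $[(1+2R^2)^{-1/2},1]$ and is $O_R(\sqrt\epsilon)$-Lipschitz. We have $|\partial_1Pf|^2\le\sigma'^2P|\partial_2f|^2$ and ${\sf KL}(P_y\|P_{y'})\le C_R|\sigma(y_1)-\sigma(y_1')|^2$. Both criteria therefore hold for small $\epsilon$.

The second marginal of $\rho^\star$ is the law of $X/\sqrt\epsilon$, where $Y\sim\mathcal N(0,\epsilon)$ and $X\mid Y\sim\mathcal N(0,\epsilon/A^\epsilon(Y))$. The density of $(X,Y)$ satisfies (12) with $S(x,y)=(y^2+A(y)x^2)/2$. For $|x-1|\le1/4$,
$$S(x,y)\ge(R^2+x^2)/2\ge S(1,R)+(x-1).$$
Proposition 5.4 gives $\liminf_{\epsilon\to0}C_{\sf LS}(\rho^\star)\ge R^2+1$, and $R$ is arbitrary. ∎

**Proof of Lemma 3.3.** The components are $\beta^{-1}$-strongly log-concave, and synchronous coupling gives (6). Write $\Sigma,\Sigma'$ for the covariances at $y,y'$, and put $w=F(y)-F(y')$. Let $\lambda_i\in[1/\chi,\chi]$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. Gaussian integration gives
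$$\mathsf D_q(P_y\|P_{y'})=\frac q2\,w^\top\big(q\Sigma'-(q-1)\Sigma\big)^{-1}w+\sum_i\psi_q(\lambda_i),$$
where
$$\psi_q(\lambda)=-\frac{\log\lambda}2-\frac{\log(1-(q-1)(\lambda-1))}{2(q-1)},\qquad\psi_1(\lambda)=\frac{\lambda-1-\log\lambda}2.$$
The matrix being inverted is at least $\beta I/\chi$ for $q=1$, and at least $\beta I/(2\chi)$ for $q=1+1/(2\chi)$. In both cases $\psi_q$ is smooth on $[1/\chi,\chi]$ and $\psi_q(1)=\psi_q'(1)=0$, so $\psi_q(\lambda)\le C_\chi'(\lambda-1)^2$. The claim follows from
$$\sum_i(\lambda_i-1)^2\le\frac{\chi^2}{\beta^2}\|\Sigma-\Sigma'\|_{\rm F}^2\le\frac{4\chi^2\ell^2}\beta\|y-y'\|^2.\qquad∎$$

### 5.2 Proofs of Propositions 5.1–5.4

#### 5.2.1 Proof of Proposition 5.1

By Jensen's inequality and (4),
$$r^{-1}\Lambda(ru)(y)\le q'\Lambda(u/q')(y)\le\Lambda u(y')+\frac{\|y-y'\|^2}{2t_1}.$$
Taking the infimum over $y'$ proves (a).

For (b), put $s=t-r$. Applying (2) to $P_y$ and $Q_su$ gives $\Lambda(rQ_tu)\le rPQ_su$. If $s>0$, integrate $Q_su(x)\le u(x')+\|x-x'\|^2/(2s)$ against an optimal coupling of $P_y$ and $P_{y'}$. By (6), this gives $PQ_su\le Q_{s/\bar L^2}Pu$, which is trivial for $s=0$. Finally, (5) and ${\sf Ren}_1$ give $Pu\le Q_{1/\kappa}\Lambda u$. The semigroup property of $Q$ finishes the proof. ∎

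#### 5.2.2 Proof of Proposition 5.2

Apply (5) to $P_y$ and its tilt by $P^{j-1}f$, and integrate over $y\sim\nu_j$. For bounded measurable $w$, this gives
$$\mathbb E_{\nu_{j-1}}w\le h_j+\mathbb E_{\nu_j}\Lambda w.\tag{18}$$
Note that $\Lambda u_{j-1}=u_j$.

Take $j=1$ and $w=u_0/q'$. Proposition 5.1(a) gives $\Delta_1(t_1)\le q'h_1$. For $j\ge2$, take $w=r_jQ_{t_{j-1}}u_{j-1}$. Proposition 5.1(b) gives
$$\Delta_j(t_j)\le\Delta_{j-1}(t_{j-1})+h_j/r_j.$$
Summing proves the upper bound in (9). The lower bound follows from $Q_tu_m\le u_m$.

Next take $j=m+1$ and $w=(1+t)Q_tu_m$. By (3), $\Lambda w\le(1+t)u_{m+1}$. Then (18) yields $H_{m+1}\le\Delta_m(t)+h_{m+1}/(1+t)$, which implies (10) because $h_{m+1}\le H_{m+1}$.

Finally, $\mathbb E_{\rho_0}e^{u_n}=1$. For $\alpha>0$, (5) and (3) give $(1+t/\alpha)\,\mathbb E_{\nu_n}Q_tu_n\le\mathcal E_n$, which is (11). If $\rho_0=\delta_y$, then $Q_tu_n(y)\le u_n(y)=0$, and (11) holds as well. ∎

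#### 5.2.3 Proof of Proposition 5.3

Write $\zeta_j=z_j+e_{j-1}-e_j$ and $A_j=A_j(e_j)$. Call $j$ *close* if $|e_j|\le Bz_j$. Both $m$ and $m+n$ are close. By telescoping, it suffices to show, for consecutive close indices $i<k$, that
$$D:=\sum_{j=i+1}^k(A_j\zeta_j^2-z_j^2)-2z_{i+1}e_i+2z_{k+1}e_k\ge0.$$
Let $\ell=k-i$, and let $\bar z$ be the mean of $z_{i+1},\dots,z_k$. We have $A_j=\kappa_1$ for $i<j<k$. For any $\omega$, summing $A_j\zeta_j^2\ge2\omega\bar z\zeta_j-\omega^2\bar z^2/A_j$ gives
$$\sum_{j=i+1}^kA_j\zeta_j^2\ge2\omega\bar z(\ell\bar z+e_i-e_k)-\omega^2\bar z^2\Big(\frac1{A_k}+\frac{\ell-1}{\kappa_1}\Big).\tag{19}$$

**Long blocks.** Take $\omega=\kappa_1$. By Jensen's inequality and Proposition A.1, $\sum_{j=i+1}^kz_j^2\le\kappa_0\ell\bar z^2$. Also $\bar z\ge k^\gamma/(1+\gamma)$, so $z_j\le2^\gamma(1+\gamma)\bar z$ for all $j\le k+1$. Since $i$ and $k$ are close, (19) gives
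$$D\ge\big((\kappa_1-\kappa_0)\ell-C\big)\bar z^2,$$
with $C=C(\gamma,\kappa_1,B)$. Hence $D\ge0$ for $\ell\ge\ell_0$, where $\ell_0$ is independent of $m$.

**Blocks with $2\le\ell<\ell_0$.** Take $\omega=1$ and use $A_k\ge1$. Then
$$D\ge\Big(1-\frac1{\kappa_1}\Big)\bar z^2+\sum_{j=i+1}^k(\bar z^2-z_j^2)+2(\bar z-z_{i+1})e_i+2(z_{k+1}-\bar z)e_k.$$
As $m\to\infty$, the ratios $z_j/\bar z$ for $i\le j\le k+1$ tend to $1$, uniformly over these blocks. Thus $D\ge(1-1/\kappa_1-o(1))\bar z^2\ge0$ for large $m$.

**Blocks with $\ell=1$.** Taking $\omega=1$ gives
$$D\ge z_k^2\Big(1-\frac1{A_k}\Big)+2(z_{k+1}-z_k)e_k\ge|e_k|\Big(\frac{(\kappa_1-1)z_k}{\kappa_1B}-2(z_{k+1}-z_k)\Big).$$
This is nonnegative for large $m$, because $z_{k+1}/z_k\to1$. ∎

#### 5.2.4 Proof of Proposition 5.4

Translate so that $x_1^*=0$, and put $g(s)=vs-s^2$. Let $0\le\delta<w$. On the set $\{\delta\le|x_1|\le w\}$, we have $g(x_1)-S(x)\le-S(x^*)-\delta^2$. By (12),
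$$e^{g/\epsilon}\mathsf p_\epsilon\le\epsilon^{-C}e^{(1/\epsilon-2)(g-S)}e^{2g-S}.$$
The last factor is integrable, so
$$\limsup_{\epsilon\to0}\ \epsilon\log\int_{\delta\le|s|\le w}e^{g/\epsilon}\,\mathrm d\mu_\epsilon\le-S(x^*)-\delta^2.$$

Let $Z_\epsilon$ denote this integral for $\delta=0$. Integrating the lower bound from (12) over small balls around $x^*$ gives $\liminf\epsilon\log Z_\epsilon\ge-S(x^*)$. Therefore $\epsilon\log Z_\epsilon\to-S(x^*)$, and the probability measures
$$\tilde\mu_\epsilon=Z_\epsilon^{-1}\mathbf 1_{[-w,w]}\,e^{g/\epsilon}\mu_\epsilon$$
converge weakly to the point mass at $0$.

Choose $\varphi\in C_c^\infty((-w,w))$ equal to $1$ near $0$, and set $F_\epsilon=Z_\epsilon^{-1/2}\varphi\,e^{g/(2\epsilon)}$. Then $\mathbb E_{\mu_\epsilon}F_\epsilon^2\to1$, and
$$\epsilon\,{\sf ent}_{\mu_\epsilon}[F_\epsilon^2]=\mathbb E_{\tilde\mu_\epsilon}\big[\varphi^2(g-\epsilon\log Z_\epsilon)\big]+o(1)\to S(x^*),$$
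$$\epsilon^2\,\mathbb E_{\mu_\epsilon}[F_\epsilon'^2]=\mathbb E_{\tilde\mu_\epsilon}\big[(\epsilon\varphi'+\varphi g'/2)^2\big]\to v^2/4.$$
Testing the log-Sobolev inequality on $F_\epsilon$ proves the claim. ∎

## A Facts deferred from the main text

**Proof of Proposition 3.1.** Fix $q>1$ and a bounded measurable $u$. For $s\in[0,1]$, put
$$v=y'-y,\qquad y_s=y+sv,\qquad a_s=\frac1{q'}+\frac sq,\qquad\Psi(s)=\frac{\Lambda(a_su)(y_s)}{a_s}.$$
Let $\pi_s\propto e^{a_su}P_{y_s}$. Differentiation gives
$$qa_s^2\,\Psi'(s)={\sf KL}(\pi_s\|P_{y_s})+qa_s\,\mathbb E_{\pi_s}\langle v,\nabla_y\log p_{y_s}\rangle.$$
By (5) and ${\sf MGF}(M)$, the right side is at least $-q^2a_s^2M^2\|v\|^2/2$. Hence $\Psi(0)\le\Psi(1)+qM^2\|v\|^2/2$, which is ${\sf Ren}_q(M)$ by (4). The case $q=1$ follows from ${\sf KL}\le\mathsf D_q$ by letting $q\downarrow1$. ∎

**Proposition A.1.** *For $\gamma>0$ and $0\le i<k$,*
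$$(k-i)\int_i^ks^{2\gamma}\,\mathrm ds\le\frac{(1+\gamma)^2}{1+2\gamma}\Big(\int_i^ks^\gamma\,\mathrm ds\Big)^2.$$

*Proof.* On $[0,1]$, let $g_0(t)=(1+\gamma)t^\gamma$, and let $g(t)\propto(i+(k-i)t)^\gamma$ have integral $1$. The ratio $g_0/g$ is nondecreasing. So there is $t_0$ such that $g_0\le g$ before $t_0$ and $g_0\ge g$ after it. Since $g_0+g$ is increasing,
$$\int_0^1(g_0^2-g^2)\ge(g_0+g)(t_0)\int_0^1(g_0-g)=0.$$
The claim follows because $\int_0^1g_0^2=(1+\gamma)^2/(1+2\gamma)$. ∎
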